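# Bounded Envy for Three Agents with Arbitrary Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fair allocation of indivisible items when each agent's value may depend on the entire allocation in a non-additive way. For three agents with arbitrary valuations, we prove that there is always a complete allocation that is envy-free up to $k$ items (EF$k$), where $k$ is an absolute constant. In fact, each agent can disregard at most $k$ items, taken from any of the bundles, so that no permutation of the bundles makes her better off. For any number $n$ of agents whose valuations involve interactions among at most $d$ items at a time, we obtain an EF$k$ allocation of all but an $\varepsilon$ fraction of the items, where $k$ depends only on $n$, $d$ and $\varepsilon$. Both results are existential, and their proofs are topological.

## 1 Introduction

In many allocation problems, agents care about what others receive. Aziz et al. (2023) extended the standard relaxations of envy-freeness to indivisible items with such *externalities*. An agent envies another if she would gain from exchanging bundles with that agent. An allocation is *envy-free up to $k$ items (EF$k$)* if every such envy disappears once at most $k$ items are disregarded.

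When valuations and externalities are additive, the best guarantee for $n$ agents is $k=\Theta(\sqrt n)$, whatever the number $m$ of items (Connor et al. 2026). Externalities, however, are often far from additive. A firm may be harmed only when one rival holds two complementary patents. A family member may benefit from a car given to one relative only if another relative gets the garage. Without externalities, such complementarities do no harm, since EF1 allocations exist for all monotone valuations (Lipton et al. 2004). Aziz et al. asked whether guarantees beyond additive valuations survive when externalities are present.

The usual methods do not answer this question even for three agents. Envy-cycle elimination needs an agent's value to be unaffected by trades among the others, and linear programming needs additivity. The standard topological arguments for non-additive valuations use a symmetry group of prime power order, whereas the swaps among three agents generate a group of order six. To our knowledge, no bound on $k$ that is independent of $m$ was known for three agents with general externalities.

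Our contributions are as follows. First, we observe that two agents with arbitrary valuations always have an EF1 allocation.

Second, as our main result, we prove that three agents with arbitrary valuations always have a complete EF$k$ allocation for an absolute constant $k$. We do not assume monotonicity, bounded marginal values or any form of separability. The allocation is also stable, up to $k$ items, against every permutation of the bundles. Our constant is $k=13000$, which we have not tried to optimize.

Third, we consider any number of agents whose valuations have *degree* at most $d$, meaning that they are sums of terms involving at most $d$ items each. We prove that an EF$k$ allocation exists with $k$ independent of $m$, provided that a fixed, arbitrarily small fraction of the items may stay unallocated.

## 2 Related Work

The swap-based definition of envy is due to Velez (2016). Brânzei, Procaccia, and Zhang (2013) studied it for cake cutting and introduced *swap stability*, under which no agent gains from a swap between any two agents. For indivisible items with additive externalities, Aziz et al. (2023) proved that EF1 allocations exist for two agents, and for three agents with binary valuations and no chores. Deligkas et al. (2024) studied the associated computational problems. Connor et al. (2026) proved the $\Theta(\sqrt n)$ bound using discrepancy theory.

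Hollender et al. (2025) and Dupré la Tour and Fujii (2025) developed discrepancy bounds for non-additive functions. Their functions depend on a single bundle, and the number of bundles is a prime or a prime power. From Hollender et al. we borrow the idea of replacing a valuation by the Hamming distance to a suitable family. Sabok (2012) used Borsuk–Ulam arguments for related coloring problems over abelian groups.

Two other ideas in our three-agent proof have well-known precedents. Families of cuts defined by polynomials are standard in the theory of sweepouts (see Guth 2009). Comparing Euler classes in $K$-theory is a classical way to rule out equivariant maps (Atiyah and Tall 1969). Our result for bounded degree follows the strategy of Dol'nikov and Karasev (2011), who symmetrized polynomials using large $2$-groups.

## 3 Model

There is a set $N$ of $n$ agents and a set $A$ of $m\ge1$ items. An *allocation* is a map $x:A\to N\cup\{\bot\}$, where $x(a)=\bot$ means that item $a$ is unallocated. It is *complete* if every item is allocated. For $C\subseteq A$, the allocation $x\setminus C$ is obtained by making the items of $C$ unallocated.

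For a permutation $\sigma$ of $N$, the allocation $\sigma x$ gives the bundle of each agent $i$ to agent $\sigma(i)$. We write $x^{i\leftrightarrow j}$ when $\sigma$ swaps $i$ and $j$. Each agent $i$ has a valuation $V_i$, which is an arbitrary real function on the set of all allocations.

**Definition 3.1 (EF$k$; Aziz et al. 2023).** An allocation $x$ is *EF$k$* if for all $i,j\in N$ there is a set $C\subseteq A$ with $|C|\le k$ such that $y=x\setminus C$ satisfies $V_i(y)\ge V_i(y^{i\leftrightarrow j})$.

As in the original definition, $C$ may contain items from any bundle. This matters beyond additive valuations, because a third bundle can affect whether $i$ wants to swap with $j$.

**Definition 3.2 (Permutation Stability up to $k$ Items).** An allocation $x$ is *$k$-stable for agent $i$* if there is a set $C\subseteq A$ with $|C|\le k$ such that $y=x\setminus C$ satisfies $V_i(y)\ge V_i(\sigma y)$ for every permutation $\sigma$ of $N$.

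An allocation that is $k$-stable for every agent is EF$k$.

## 4 Two Agents

For two agents, it suffices to adapt the prefix argument that Bérczi et al. (2020) used for arbitrary valuations without externalities.

**Proposition 4.1.** *For two agents with arbitrary valuations, there is a complete EF1 allocation.*

*Proof.* Let $f(y)=V_1(y)-V_1(y^{1\leftrightarrow2})$. Order the items, and let $x^t$ give the first $t$ items to agent 1 and the rest to agent 2. Since $f(x^m)=-f(x^0)$, some $t$ satisfies $f(x^{t-1})f(x^t)\le0$.

Removing item $t$ from either of these two allocations gives the same allocation $y$. One of the two, say $x$, satisfies $f(x)f(y)\le0$. Hence both $x$ and $x^{1\leftrightarrow2}$ are EF1 for agent 1. Let agent 2 choose between them. ∎

## 5 Three Agents

In this section, we prove our main result.

**Theorem 5.1.** *Let $k=13000$. For three agents with arbitrary valuations and any number of items, there is a complete allocation that is $k$-stable for every agent. In particular, it is EF$k$.*

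Identify $N$ with $\mathbb Z_3$, so that the complete allocations form the set $X=\mathbb Z_3^A$. The six permutations of the bundles send $x$ to $\pm x+c$ for $c\in\mathbb Z_3$, where $c$ is added to every coordinate. Let $\operatorname{dist}$ denote Hamming distance on $X$. We derive Theorem 5.1 from the following covering theorem.

**Theorem 5.2.** *If $X=B_0\cup B_1\cup B_2$, then there are $x\in X$ and a nonempty $B_i$ such that*
$$\sum_{\sigma}\operatorname{dist}(\sigma x,B_i)\le 13000,$$
*where the sum is over all six permutations.*

*Proof of Theorem 5.1 from Theorem 5.2.* Let $B_i$ consist of the complete allocations that are not $k$-stable for agent $i$, and suppose that these sets cover $X$. Take $x$ and $i$ from Theorem 5.2. For each $\sigma$, let $y_\sigma\in B_i$ be closest to $\sigma x$. Let $C$ be the set of items on which $y_\sigma$ and $\sigma x$ differ for at least one $\sigma$. Then $|C|\le k$, and $y_\sigma\setminus C=\sigma(x\setminus C)$ for every $\sigma$.

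Choose $\sigma$ to maximize $V_i(\sigma(x\setminus C))$. No permutation of $y_\sigma\setminus C$ is better for agent $i$. Thus $y_\sigma$ is $k$-stable for her, which contradicts $y_\sigma\in B_i$. ∎

We outline the proof of Theorem 5.2 before giving the details. We search for a long closed walk through $X$ that visits $x+1$ whenever it visits $x$. Section 5.1 constructs a family of such walks with $m^2$ complex parameters, in which every walk has length $O(m^2)$. Section 5.2 proves a topological lemma that lets us cancel $\Omega(m^2)$ Fourier coefficients of the distances to the sets $B_i$ along one walk. Since the length and the number of cancelled coefficients have the same order, these distances stay within $O(1)$ of their means on average. The lemma also allows two extra equations, which relate the walk to its mirror image.

### 5.1 Closed Walks of Allocations

Write $e(s)=\exp(2\pi\mathrm i s)$ for $s\in\mathbb R/\mathbb Z$, and let $\mathbb T$ be the group of complex numbers of modulus one. Let $\mathbb C(\ell)$ denote $\mathbb C$ with $t\in\mathbb T$ acting as multiplication by $t^\ell$. We call $\ell$ its *weight*. On a direct sum of such spaces, a bar denotes coordinatewise conjugation.

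Let $Q$ be the space of trigonometric polynomials
$$q(s)=\sum_{r=0}^{m-1}c_r\,e((3r+1)s),\qquad \|q\|^2=\sum_r|c_r|^2 .$$
Through the coefficients, we identify $Q$ with $\mathbb C(1)\oplus\mathbb C(4)\oplus\dots\oplus\mathbb C(3m-2)$. Then
$$q(s+\tfrac13)=e(\tfrac13)\,q(s),\qquad (e(\varphi)\cdot q)(s)=q(s+\varphi),\qquad \bar q(s)=\overline{q(-s)}. \tag{1}$$
Let $U=Q^m$, and let $S(U)$ be its unit sphere.

**Lemma 5.3.** *One can associate with each $p\in S(U)$ a step function $x_p:\mathbb R/\mathbb Z\to X$, defined outside a finite set, such that the following hold.*

1. *$x_p(s+\frac13)=x_p(s)+1$.*
2. *$x_{e(\varphi)\cdot p}(s)=x_p(s+\varphi)$ and $x_{\bar p}(s)=-x_p(-s)$.*
3. *Over one period, the number of changes of owner, summed over all items, is at most $108m^2$.*
4. *As $p'\to p$, the measure of $\{s:x_{p'}(s)\ne x_p(s)\}$ tends to zero.*

*Proof.* Let $q\in Q$ be nonzero. Where $q(s)\neq0$, define $\theta_q(s)\in\mathbb R/3\mathbb Z$ by $q(s)=|q(s)|\,e(\theta_q(s)/3)$. Let $u_q(s)\in[0,1]$ be twice the distance from $\theta_q(s)$ to the nearest integer. When $u_q(s)<1$, let $o_q(s)\in\mathbb Z_3$ be that integer.

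For $\rho\in[0,1]$, define
$$Z(q,\rho)=\{s: q(s)=0\ \text{ or }\ u_q(s)\in\{\rho,1\}\}.$$
If $s\in Z(q,\rho)$, then $q(s)$ lies on one of at most nine fixed lines through the origin. For each $\alpha$, the function $\operatorname{Im}(e(\alpha)q(s))$ is a real trigonometric polynomial of degree less than $3m$. It is nonzero because $q$ has only positive frequencies, so it has at most $6m$ zeros. Therefore
$$|Z(q,\rho)|\le54m. \tag{2}$$

*Construction.* Number the items $1,\dots,m$. Given $p=(p_1,\dots,p_m)\in S(U)$, divide $[0,m]$ into consecutive intervals $I_1,\dots,I_m$ of lengths $m\|p_1\|^2,\dots,m\|p_m\|^2$. Let $w_{aj}$ be the length of $I_j\cap[a-1,a]$. At most $2m$ of the numbers $w_{aj}$ are positive. Whenever the denominator is positive, put
$$\rho_{aj}=\frac{w_{aj}}{w_{aj}+w_{a,j+1}+\dots+w_{am}}.$$
Say that $j$ *claims* item $a$ at time $s$ if $w_{aj}>0$ and $u_{p_j}(s)\le\rho_{aj}$. The last $j$ with $w_{aj}>0$ has $\rho_{aj}=1$, so some index claims $a$. Define $x_p(s)(a)=o_{p_j}(s)$, where $j$ is the first index that claims $a$. By (2), this defines $x_p(s)$ for all but finitely many $s$.

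*Properties 1 and 2.* The numbers $w_{aj}$ are unchanged by the action of $\mathbb T$ and by conjugation. The value of $u$ is unchanged when $\theta$ is replaced by $\theta+1$ or $-\theta$, while the nearest integer $o$ becomes $o+1$ or $-o$. Both properties now follow from (1).

*Property 3.* Item $a$ can change owner only at a point of $Z(p_j,\rho_{aj})$ for some $j$ with $w_{aj}>0$. By (2), the total number of changes is at most $2m\cdot54m$.

*Property 4.* Let $p^{(h)}\to p$. It suffices to show that every such sequence has a subsequence along which the measure tends to zero. We may therefore assume that, for each $j$, either $p_j^{(h)}=0$ for all $h$, or $p_j^{(h)}/\|p_j^{(h)}\|$ converges to a unit vector $q_j$. Indices of the first kind never claim an item and can be ignored.

Fix an item $a$, and let $j^*$ be the last index with $w_{aj^*}(p)>0$. For $j\le j^*$, we have $\rho_{aj}(p^{(h)})\to\rho_{aj}(p)$. Fix $s$ outside the finite sets $Z(q_j,\rho_{aj}(p))$ for $j\le j^*$. There are two cases for such an index $j$.

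- If $w_{aj}(p)=0$, then $u_{q_j}(s)>0=\rho_{aj}(p)$. Hence $j$ does not claim $a$ under $p^{(h)}$ for large $h$.
- If $w_{aj}(p)>0$, then $q_j=p_j/\|p_j\|$. For large $h$, the index $j$ claims $a$ under $p^{(h)}$ exactly when it does under $p$, and it proposes the same owner.

Since $j^*$ claims $a$ under $p$, later indices are irrelevant. Thus, for almost every $s$, we have $x_{p^{(h)}}(s)=x_p(s)$ for all large $h$. Dominated convergence completes the proof. ∎

### 5.2 A Borsuk–Ulam-Type Lemma

For a positive integer $\ell$, let $\nu(\ell)$ be the largest power of two dividing $\ell$. For example, $\nu(12)=4$.

**Lemma 5.4.** *Let $U=\bigoplus_j\mathbb C(\alpha_j)$ and $W=\bigoplus_j\mathbb C(\beta_j)$ be finite sums with positive weights such that*
$$\sum_j\nu(\alpha_j)>\sum_j\nu(\beta_j).$$
*Let $F:S(U)\to W$ and $G:S(U)\to\mathbb R^2$ be continuous maps satisfying, for all $t\in\mathbb T$,*
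$$F(t\cdot p)=t\cdot F(p),\quad F(\bar p)=\overline{F(p)},\quad G(t\cdot p)=G(p),\quad G(\bar p)=-G(p).$$
*Then $F$ and $G$ have a common zero.*

The proof uses Atiyah's Real equivariant $K$-theory, which is needed nowhere else in the paper. Let $Y$ be a locally compact $\mathbb T$-space with an involution satisfying $\overline{t\cdot y}=\bar t\cdot\bar y$. The compactly supported group $KR_{\mathbb T}(Y)$ is built from equivariant complex vector bundles with a compatible antilinear involution. It is contravariant for proper maps that respect the action and the involution. We use three standard facts.

**(K1) Thom isomorphism** (Atiyah 1968, Section 5). Each space $E=\bigoplus_j\mathbb C(\gamma_j)$ has a Thom class $\lambda_E\in KR_{\mathbb T}(E)$, and multiplication by $\lambda_E$ is an isomorphism $KR_{\mathbb T}(Y)\to KR_{\mathbb T}(E\times Y)$. Thom classes multiply under direct sums. The restriction of $\lambda_E$ to the origin is $\prod_j(1-z^{\gamma_j})$, where $z$ is the class of $\mathbb C(1)$.

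**(K2) Trivial actions.** If the action and the involution on $Y$ are trivial, then $KR_{\mathbb T}(Y)=KO(Y)\otimes\mathbb Z[z,z^{-1}]$. Indeed, a bundle splits into weight spaces, and the antilinear involution preserves each of them.

**(K3) The Bott class** (Atiyah 1966). The restriction of $\lambda_{\mathbb C(0)}$ to the real line is the reduced class $\eta\in KO(\mathbb R)$ of the Möbius bundle. Its square $\eta^2$ generates $KO(\mathbb R^2)\cong\mathbb Z/2$.

*Proof of Lemma 5.4.* Suppose that there is no common zero. Extend $F$ and $G$ to $U$ by positive homogeneity of degree one. Give $\mathbb R^2$ the trivial action and the trivial involution, and define
$$\Psi:U\times\mathbb R^2\to W\oplus\mathbb C(0)^2,\qquad \Psi(p,r)=\bigl(F(p),\ r+\mathrm i\,G(p)\bigr).$$
This map respects the action and the involution. By compactness of $S(U)$, there is $c>0$ with $\|\Psi(p,r)\|^2\ge c\|p\|^2+\|r\|^2$, so $\Psi$ is proper. By (K1),
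$$\Psi^*\lambda_{W\oplus\mathbb C(0)^2}=\lambda_U\cdot\xi$$
for some $\xi\in KR_{\mathbb T}(\mathbb R^2)$.

Restrict this identity to $\{0\}\times\mathbb R^2$, on which $\Psi(0,r)=(0,r)$. By (K1) and (K3), we obtain
$$\prod_j(1-z^{\beta_j})\cdot\eta^2=\prod_j(1-z^{\alpha_j})\cdot\xi .$$
By (K2) and (K3), $KR_{\mathbb T}(\mathbb R^2)$ is a free module over $\mathbb F_2[z,z^{-1}]$ with generator $\eta^2$. Hence $\prod_j(1-z^{\alpha_j})$ divides $\prod_j(1-z^{\beta_j})$ in $\mathbb F_2[z,z^{-1}]$.

Over $\mathbb F_2$, we have $1-z^\ell=(1-z^{\ell/\nu(\ell)})^{\nu(\ell)}$. Since $\ell/\nu(\ell)$ is odd, the root $z=1$ of $1-z^\ell$ has multiplicity exactly $\nu(\ell)$. Comparing multiplicities gives $\sum_j\nu(\alpha_j)\le\sum_j\nu(\beta_j)$, a contradiction. ∎

**Example 5.5.** The lemma fails if $\mathbb R^2$ is replaced by $\mathbb R^3$. Take $U=\mathbb C(1)^3$ and $W=\mathbb C(2)$, with $F(p)=p_1^2+p_2^2+p_3^2$ and $G(p)=\operatorname{Re}p\times\operatorname{Im}p$. If $F(p)=0$, then $\operatorname{Re}p$ and $\operatorname{Im}p$ are orthogonal and have equal length, so $G(p)\ne0$. The two equations that the lemma allows are just enough for three agents.

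### 5.3 Proof of Theorem 5.2

For a function $g$ on $\mathbb R/\mathbb Z$, write $\hat g(\ell)=\int_0^1g(s)e(-\ell s)\,ds$. We need a version of the classical Bohr–Favard inequality, whose short proof is given in Appendix A.

**Lemma 5.6.** *Let $g$ be a real step function on $\mathbb R/\mathbb Z$ whose jumps have total absolute size at most $J$. If $D\ge1$ and $\hat g(1)=\dots=\hat g(D)=0$, then*
$$\int_0^1|g(s)-\hat g(0)|\,ds\le\frac{\pi J}{4D}.$$

*Proof of Theorem 5.2.* We may assume that every $B_i$ is nonempty, by replacing each empty set with a copy of a nonempty one. By adding items that do not affect membership in the sets, we may also assume that $m=2^b$ with $b\ge2$. Put $D=m^2/16$.

For $p\in S(U)$ and $i\in\mathbb Z_3$, define
$$g_i^+(s)=\operatorname{dist}(x_p(s),B_i),\qquad g_i^-(s)=\operatorname{dist}(-x_p(s),B_i).$$
Let $\mu_i^\pm$ be the mean of $g_i^\pm$, and let $\delta_i=\mu_i^+-\mu_i^-$. Let $F(p)$ have the coordinates
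$$\hat g_i^+(\ell)+\hat g_i^-(\ell)\quad\text{and}\quad \mathrm i\bigl(\hat g_i^+(\ell)-\hat g_i^-(\ell)\bigr)\qquad(i\in\mathbb Z_3,\ 1\le\ell\le D),$$
so that $F$ takes values in $W=\bigoplus_{\ell=1}^D\mathbb C(\ell)^6$. Let $G(p)=(\delta_1-\delta_0,\ \delta_2-\delta_0)$.

*Symmetries.* Both maps are continuous by property 4 of Lemma 5.3. By property 2, replacing $p$ by $e(\varphi)\cdot p$ multiplies $\hat g_i^\pm(\ell)$ by $e(\ell\varphi)$ and leaves the means unchanged. Replacing $p$ by $\bar p$ replaces $g_i^\pm(s)$ by $g_i^\mp(-s)$, and hence replaces $\hat g_i^\pm(\ell)$ by $\overline{\hat g_i^\mp(\ell)}$. This conjugates $F$ and negates $G$. Thus the maps have the symmetries required by Lemma 5.4.

*Weights.* We use the identity
$$\nu(\ell)=1+\sum_{v\ge1}2^{v-1}\,\mathbf 1[2^v\text{ divides }\ell].$$
For $1\le v\le b$, exactly $m/2^v$ of the numbers $1,4,\dots,3m-2$ are divisible by $2^v$. The sum of $\nu$ over the weights of $U=Q^m$ is therefore at least $m^2(1+b/2)$. Since $D=2^{2b-4}$, the corresponding sum for $W$ is
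$$6D\Bigl(1+\frac{2b-4}{2}\Bigr)=\frac38m^2(b-1)<m^2\Bigl(1+\frac b2\Bigr).$$
By Lemma 5.4, there is a point $p$ with $F(p)=0$ and $G(p)=0$. Fix this point.

*Distances along the walk.* The Fourier coefficients $1,\dots,D$ of all six functions $g_i^\pm$ vanish. Changing the owner of one item changes a distance by at most one. Hence property 3 of Lemma 5.3 and Lemma 5.6 give
$$\int_0^1|g_i^\pm(s)-\mu_i^\pm|\,ds\le\frac{108\pi m^2}{4D}=432\pi. \tag{3}$$

Moreover, $\delta_0=\delta_1=\delta_2$. Suppose first that this common value is nonnegative. Since the sets cover $X$, there is an $i$ such that $g_i^+$ vanishes on a set of measure at least $1/3$. For this $i$,
$$\int_0^1|g_i^+-\mu_i^+|\,ds=2\int_0^1\max\{\mu_i^+-g_i^+,0\}\,ds\ge\frac23\mu_i^+ .$$
By (3), we get $\mu_i^-\le\mu_i^+\le648\pi$. If the common value is negative, the same argument applied to the functions $g_i^-$ gives an $i$ with $\mu_i^+\le\mu_i^-\le648\pi$.

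In either case, property 1 of Lemma 5.3 yields
$$\int_0^1\sum_\sigma\operatorname{dist}(\sigma x_p(s),B_i)\,ds=3\mu_i^++3\mu_i^-\le3888\pi<13000 .$$
Some allocation $x=x_p(s)$ therefore satisfies the required bound. This proves Theorem 5.2, and with it Theorem 5.1. ∎

## 6 Any Number of Agents

We now allow any number of agents, but restrict the valuations and leave a small fraction of the items unallocated. The following class extends the $d$-additive valuations studied by Chevaleyre et al. (2008) to externalities.

**Definition 6.1 (Degree).** A valuation has *degree at most $d$* if it is a sum of functions, each of which depends on $x(a)$ for at most $d$ items $a$.

Additive externalities have degree one. The terms may have any signs and magnitudes, and an item may occur in any number of terms.

**Theorem 6.2.** *For all $n,d\ge1$ and $\varepsilon>0$, there is $k=k(n,d,\varepsilon)$ with the following property. Every instance with $n$ agents and valuations of degree at most $d$ has an EF$k$ allocation that leaves at most $\varepsilon m$ items unallocated.*

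For a finite group $P$, let $E_kP$ be the join of $k+1$ copies of $P$. Its points are formal convex combinations $t_0h_0+\dots+t_kh_k$, with one term from each copy, and $P$ acts by left multiplication. We use the following known consequence of Carlsson's (1984) proof of the Segal conjecture.

**Lemma 6.3** (Bartsch, Clapp, and Puppe 1991; Bartsch 1992; see Dol'nikov and Karasev 2011). *For every finite $2$-group $P$ and every $q\ge1$, there is $k$ such that every continuous map $E_kP\to\mathbb R^q$ is constant on some $P$-orbit.*

The result is usually stated as follows: an equivariant map from a sufficiently highly connected free $P$-space to a given finite-dimensional representation meets the fixed subspace. Lemma 6.3 is the case of the representation $(\mathbb R^q)^P$.

The symmetric group is not a $2$-group for $n\ge3$. The next lemma shows that a $2$-group can imitate it on any $d$ coordinates. Permutations of $N$ are understood to fix $\bot$.

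**Lemma 6.4.** *For all $n,d\ge1$ and $\varepsilon>0$, there are a finite $2$-group $P$ acting transitively on a set $L$ and a map $\chi:L\to N\cup\{\bot\}$ such that the following hold.*

1. *At most $\varepsilon|L|$ elements are mapped to $\bot$.*
2. *For any $u_1,\dots,u_d\in L$ and uniformly random $h\in P$, the distribution of $(\chi(hu_1),\dots,\chi(hu_d))$ is invariant under all permutations of $N$.*

*Proof.* Let $M\ge d\cdot n!/\varepsilon$ be a power of two. We obtain the second property for tuples of length $r=0,1,\dots,d$ in turn. For $r=0$, take a single element and map it to any agent.

Suppose that $(P,L,\chi)$ works for length $r-1$. Form a list $(\chi_c)_{c\in\mathbb Z_M}$ containing $\lfloor M/n!\rfloor$ copies of $\sigma\circ\chi$ for each permutation $\sigma$. Fill the remaining positions with the constant map $\bot$. Put $L'=\mathbb Z_M\times L$ and $\chi'(c,u)=\chi_c(u)$. The wreath product $P'=P^M\rtimes\mathbb Z_M$ is a $2$-group, and it acts transitively on $L'$ by $(c,u)\mapsto(c+j,h_cu)$.

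Consider $r$ elements of $L'$. If they all have the same first coordinate, the random shift $j$ selects a uniformly random member of the list. As a multiset, the list is invariant under permutations of $N$, so the resulting distribution is invariant too.

Otherwise, condition on $j$ and group the elements by their first coordinate. The values of $\chi'$ on the images of different groups are independent. Each group has at most $r-1$ elements, so its values have an invariant distribution. Their joint distribution is therefore invariant.

Finally, each of the $d$ steps increases the fraction mapped to $\bot$ by at most $n!/M\le\varepsilon/d$. ∎

*Proof of Theorem 6.2.* Take $(P,L,\chi)$ from Lemma 6.4 and fix $u_*\in L$. Let $k$ be given by Lemma 6.3 with $q=n\cdot n!+1$.

For $\omega=t_0h_0+\dots+t_kh_k\in E_kP$, divide $[0,m]$ into consecutive intervals of lengths $mt_0,\dots,mt_k$, and label interval $r$ by $h_ru_*$. Let $w_a(u)$ be the length of the part of $[a-1,a]$ that has label $u$.

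Define a random allocation $y_\omega$ as follows. Independently for each item $a$, give it label $u$ with probability $\max\{0,2w_a(u)-1\}$, and no label with the remaining probability. An item with label $u$ goes to $\chi(u)$, and an item with no label is unallocated. Each item has at most one possible label.

Consider the $q$ continuous functions of $\omega$ given by

- $\mathbb E\,V_i(\sigma y_\omega)$, for every agent $i$ and every permutation $\sigma$;
- the total length $\Lambda(\omega)$ of the intervals whose label is mapped to $\bot$.

By Lemma 6.3, there is an $\omega$ at which each of these functions equals its average over the $P$-orbit of $\omega$. By transitivity and the first property of Lemma 6.4, we get $\Lambda(\omega)\le\varepsilon m$.

The orbit average of $\mathbb E\,V_i(\sigma y_\omega)$ can be computed by first drawing the labels according to $\omega$ and then applying one uniformly random $h\in P$ to all of them. Conditional on the original labels, the owners of any $d$ items then have a distribution that is invariant under permutations of $N$. Since $V_i$ has degree at most $d$, the average does not depend on $\sigma$. Consequently,
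$$\mathbb E\bigl[V_i(y_\omega)-V_i(y_\omega^{i\leftrightarrow j})\bigr]=0\qquad\text{for all }i,j\in N. \tag{4}$$

Call item $a$ *cut* if $(a-1,a)$ contains a division point. At most $k$ items are cut, and every other item has a deterministic status under $y_\omega$. Let $x$ agree with $y_\omega$ on the uncut items. Give each cut item to the unique agent who can receive it under $y_\omega$, or to an arbitrary agent if there is none.

The allocation $x$ leaves at most $\Lambda(\omega)\le\varepsilon m$ items unallocated. Every outcome of $y_\omega$ has the form $x\setminus C$ with $|C|\le k$. For each pair $i,j$, equation (4) shows that $i$ does not envy $j$ in at least one outcome. Hence $x$ is EF$k$. ∎

## 7 Conclusion

We have shown that, among three agents, envy can always be bounded by a constant number of items, however the agents' values depend on the allocation. For any number of agents, we obtained a bound independent of the number of items when the valuations have bounded degree and a fixed fraction of the items may stay unallocated.

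The main remaining question is whether four or more agents with arbitrary valuations always have a complete EF$k$ allocation with $k$ depending only on $n$. Example 5.5 shows that Lemma 5.4 does not directly extend to more equations. It is also open whether Theorem 6.2 holds for complete allocations when $n\ge4$, and our proof of that theorem gives no explicit value of $k$. Finally, it would be interesting to determine the best constant for three agents, and to identify non-additive classes for which such allocations can be computed efficiently.

## References

Atiyah, M. F. 1966. K-theory and reality. *Quarterly Journal of Mathematics*, 17: 367–386.

Atiyah, M. F. 1968. Bott periodicity and the index of elliptic operators. *Quarterly Journal of Mathematics*, 19: 113–140.

Atiyah, M. F.; and Tall, D. O. 1969. Group representations, λ-rings and the J-homomorphism. *Topology*, 8: 253–297.

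Aziz, H.; Suksompong, W.; Sun, Z.; and Walsh, T. 2023. Fairness concepts for indivisible items with externalities. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*. arXiv:2110.09066.

Bartsch, T. 1992. On the existence of Borsuk–Ulam theorems. *Topology*, 31: 533–543.

Bartsch, T.; Clapp, M.; and Puppe, D. 1991. A mountain pass theorem for actions of compact Lie groups. *Journal für die reine und angewandte Mathematik*, 419: 55–66.

Bérczi, K.; Bérczi-Kovács, E. R.; Boros, E.; Gedefa, F. T.; Kamiyama, N.; Kavitha, T.; Kobayashi, Y.; and Makino, K. 2020. Envy-free relaxations for goods, chores, and mixed items. arXiv:2006.04428.

Brânzei, S.; Procaccia, A. D.; and Zhang, J. 2013. Externalities in cake cutting. In *Proceedings of the 23rd International Joint Conference on Artificial Intelligence*, 55–61.

Carlsson, G. 1984. Equivariant stable homotopy and Segal's Burnside ring conjecture. *Annals of Mathematics*, 120: 189–224.

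Chevaleyre, Y.; Endriss, U.; Estivie, S.; and Maudet, N. 2008. Multiagent resource allocation in k-additive domains: Preference representation and complexity. *Annals of Operations Research*, 163: 49–62.

Connor, F.; Dupré la Tour, M.; Narayan, V. V.; and Schierreich, Š. 2026. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287.

Deligkas, A.; Eiben, E.; Korchemna, V.; and Schierreich, Š. 2024. The complexity of fair division of indivisible items with externalities. In *Proceedings of the 38th AAAI Conference on Artificial Intelligence*. arXiv:2308.08869.

Dol'nikov, V. L.; and Karasev, R. N. 2011. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geometric and Functional Analysis*, 21: 301–318.

Dupré la Tour, M.; and Fujii, K. 2025. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.

Guth, L. 2009. Minimax problems related to cup powers and Steenrod squares. *Geometric and Functional Analysis*, 18: 1917–1987.

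Hollender, A.; Manurangsi, P.; Meka, R.; and Suksompong, W. 2025. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252.

Lipton, R. J.; Markakis, E.; Mossel, E.; and Saberi, A. 2004. On approximately fair allocations of indivisible goods. In *Proceedings of the 5th ACM Conference on Electronic Commerce*, 125–131.

Sabok, M. 2012. Extreme amenability of abelian $L_0$ groups. arXiv:1201.0691.

Velez, R. A. 2016. Fairness and externalities. *Theoretical Economics*, 11(1): 381–410.

## A Proof of Lemma 5.6

We use the Fejér–Korovkin kernel
$$K(h)=\Bigl|\sum_{j=0}^Da_j\,e(jh)\Bigr|^2,$$
where $a_j$ is proportional to $\sin\frac{(j+1)\pi}{D+2}$ and $\sum_ja_j^2=1$. It is a nonnegative trigonometric polynomial of degree $D$ with integral one. All integrals over $h$ below are taken on $[-\frac12,\frac12]$.

With $a_{-1}=a_{D+1}=0$, we have $a_{j-1}+a_{j+1}=2a_j\cos\frac{\pi}{D+2}$. Hence
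$$\int K(h)\cos(2\pi h)\,dh=\sum_ja_ja_{j+1}=\cos\frac\pi{D+2}.$$
Since $1-\cos(2\pi h)\ge8h^2$ on this interval,
$$\int K(h)\,h^2\,dh\le\frac18\Bigl(1-\cos\frac{\pi}{D+2}\Bigr)\le\frac{\pi^2}{16D^2}.$$
By the Cauchy–Schwarz inequality, $\int K(h)\,|h|\,dh\le\pi/(4D)$.

Because $g$ is real, $\hat g(\ell)=0$ for $1\le|\ell|\le D$. The convolution of $g$ with $K$ is therefore the constant $\hat g(0)$. Summing over the jumps of $g$ gives $\int_0^1|g(s)-g(s-h)|\,ds\le J|h|$. It follows that
$$\int_0^1|g(s)-\hat g(0)|\,ds\le\int K(h)\int_0^1|g(s)-g(s-h)|\,ds\,dh\le\frac{\pi J}{4D}.\qquad∎$$
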